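\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sig}{\Sigma}
\newcommand{\SPD}{S_d^{++}}
\newcommand{\SM}{\textnormal{SMix-}W}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Earc}{E_{\mathrm{arc}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{\bf Sliced Mixture Wasserstein Beyond Finite Mixtures -- Sharp Conditions for Metricity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sliced mixture Wasserstein distance (SMix-W) was designed for nonparametric Gaussian mixtures, but it was shown to be a metric only for mixing measures with finitely many atoms \citep{NM}. We prove that a mixing measure is at positive distance from \emph{every} other probability measure whenever its projected variance has a singular law in almost every direction. The means are unrestricted. This covers all discrete measures, and all measures whose covariances lie in a set of zero length. In dimension $d\ge2$ the threshold is sharp. We then characterize the covariance models on which SMix-W is a metric, within a class that includes all semialgebraic sets and all countable unions of smooth manifolds. For a connected smooth model, SMix-W is a metric if and only if the covariance matrices are collinear or totally ordered in the Loewner order.
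\end{abstract}

\section{Introduction}
\label{sec:intro}

We study when the sliced mixture Wasserstein distance (SMix-W) remains a metric for infinite Gaussian mixtures. \citet{NM} introduced this distance as a loss function for estimating the mixing measure of a Bayesian nonparametric model. It projects the mean $\mu$ and the covariance $\Sig$ of each component along one common direction $v$, which makes it cheaper than slicing the full parameter space. Their Theorem 2 states that SMix-W is a metric on \emph{finite} discrete measures. It therefore applies to a truncated Dirichlet process, but not to the process itself.

The restriction comes from the proof, which first recovers the mixture density and then appeals to the identifiability of finite mixtures \citep{YS}. Infinite location-scale mixtures are not identifiable in general \citep{Teicher}. \citet{NN} give criteria for identifiability in the univariate case with compact support; one of them is that the set of variances has empty interior. Related work on slicing also concerns finite mixtures. \citet{PB} prove metricity for several variants of SMix-W, and show that these induce the mixture Wasserstein topology when the parameters and the number of components are bounded. \citet{FMR} determine finite Gaussian mixtures from finitely many projections. Some restriction is unavoidable for $d\ge2$. The matrices $vv^\top$ lie on the hypersurface $\{\det=0\}$, and the Cram\'er--Wold theorem fails for such sets of directions \citep{CFR}.

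We prove two theorems, each of which contains Theorem 2 of \citet{NM}. The first assumes only that $v^\top\Sig v$ has a singular law under $G_1$ for almost every $v$, and concludes that $\SM_p(G_1,G_2)>0$ for all $G_2\neq G_1$. No assumption is made on $G_2$, on the means, or on the tails. The second gives a necessary and sufficient condition on a set $E$ of covariance matrices for SMix-W to be a metric on all mixing measures with covariances in $E$. It requires a mild regularity of $E$, which every semialgebraic or smooth model has.

The first theorem rests on the principle that a projection is almost surely injective where the projected measure is singular. \citet{BGS} proved almost sure injectivity of typical linear maps on sets of zero Hausdorff measure, and \citet{Tasso} obtained it from singularity of the projections, for transversal families. The family $\Sig\mapsto v^\top\Sig v$ is not transversal, because two quadratic forms can agree to first order. We handle these tangencies with the three-circle argument of \citet{Marstrand} and \citet{KW}, followed by a projection theorem of \citet{Harris}.

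Section~\ref{sec:setup} describes the pairs of measures at distance zero and states the main lemma. Section~\ref{sec:main} contains the two theorems, and Section~\ref{sec:examples} applies them to standard models. All proofs are in the appendices.

\section{Mixing measures at distance zero}
\label{sec:setup}

\subsection{Problem Setup}

Let $S_d$ be the space of symmetric $d\times d$ matrices with the Frobenius norm, $\SPD$ the positive definite cone, and $\Theta=\R^d\times\SPD$. For $v\in\R^d$ and $\theta=(\mu,\Sig)$, write
\[
Q_v(\Sig)=v^\top\Sig v,\qquad T_v(\theta)=(\langle v,\mu\rangle,Q_v(\Sig)).
\]
We denote the covariance marginal of $G\in\PP(\Theta)$ by $\bar G$, push-forward by $\sharp$, Lebesgue measure by $\Leb$, and length (one-dimensional Hausdorff measure) by $\HH^1$. ``Singular'' refers to Lebesgue measure.

\begin{definition}[\citealp{NM}]
For $p\ge1$ and $P_{v,w}(\theta)=w_1\langle v,\mu\rangle+w_2\log\sqrt{Q_v(\Sig)}$, set
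\[
\SM_p^p(G_1,G_2)=\EE_{(w,v)\sim\mathcal U(\mathbb S^1)\otimes\mathcal U(\mathbb S^{d-1})}\big[W_p^p(P_{v,w}\sharp G_1,P_{v,w}\sharp G_2)\big],
\]
where $W_p$ is the Wasserstein distance on $\R$ and $\mathcal U$ denotes the uniform law.
\end{definition}

We use this formula for arbitrary $G_1,G_2\in\PP(\Theta)$, allowing the value $+\infty$. It is symmetric, and it satisfies the triangle inequality by Minkowski's inequality. For Borel $E\subset\SPD$, let $\PP_p(\R^d\times E)$ consist of the probability measures on $\R^d\times E$ under which $\|\mu\|+|\log\lambda_{\max}(\Sig)|$ has a finite $p$-th moment. SMix-W is finite on this class. Indeed, for unit $v$ and a leading unit eigenvector $e$ we have $\lambda_{\max}\langle v,e\rangle^2\le Q_v(\Sig)\le\lambda_{\max}$, and $\log|\langle v,e\rangle|$ has all moments. Metricity thus reduces to the identity of indiscernibles.

\begin{proposition}
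\label{prop:zero}
For $G_1,G_2\in\PP(\Theta)$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\SM_p(G_1,G_2)=0$;
\item[(b)] $T_v\sharp G_1=T_v\sharp G_2$ for every $v\in\R^d$;
\item[(c)] $\int e^{i\langle v,\mu\rangle}f(Q_v(\Sig))\,\mathrm d(G_1-G_2)=0$ for every $v\in\R^d$ and every bounded continuous $f$.
\end{enumerate}
Under (b), there are random elements $\theta_1\sim G_1$, $\theta_2\sim G_2$ and $V\sim\mathcal N(0,I)$ such that $V$ is independent of $\theta_1$, $V$ is independent of $\theta_2$, and $T_V(\theta_1)=T_V(\theta_2)$ almost surely.
\end{proposition}

See Appendix~\ref{app:zero} for the proof. Note that $V$ need not be independent of the pair $(\theta_1,\theta_2)$.

\subsection{Collisions of Quadratic Polynomials}

In this coupling, two different covariances may collide, in the sense that they have the same projection. The next lemma shows that collisions cannot concentrate on a null set.

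\begin{lemma}
\label{lem:collision}
Let $X,Y$ be random real polynomials of degree at most two on $\R^d$, and let $V$ be a random vector in $\R^d$. Suppose that
\[
\Law(X,V)\ll\alpha\otimes\Leb,\qquad \Law(Y,V)\ll\beta\otimes\Leb
\]
for some finite measures $\alpha,\beta$, and that almost surely $X\ne Y$ and $X(V)=Y(V)$. Then $(V,X(V))$ has a density on $\R^{d+1}$.
\end{lemma}

The proof, in Appendix~\ref{app:collision}, uses the following result \citep[Theorem 1.2]{Harris}.

\begin{quote}
\textbf{Harris's theorem.} Let $\gamma$ be a $C^2$ curve in $\mathbb S^2$ with $\det(\gamma,\gamma',\gamma'')$ nowhere zero. Let $m$ be a Borel measure on $\R^3$ with $m(B(x,r))\le Cr^s$ for all $x$ and $r$, where $s>1$. Then the image of $m$ under $x\mapsto\langle x,\gamma(u)\rangle$ is absolutely continuous for all $u$ outside a set of Hausdorff dimension at most $(4-s)/3$, and hence for almost every $u$.
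\end{quote}

\section{Metricity of Sliced Mixture Wasserstein}
\label{sec:main}

Section~\ref{sec:thin} identifies measures that SMix-W separates from all others. Section~\ref{sec:models} treats the case where both measures belong to a given covariance model.

\subsection{Singular Variance Slices}
\label{sec:thin}

\begin{definition}
\label{def:thin}
A Borel set $E\subset\SPD$ is \emph{thin} if there is a Lebesgue-null Borel set $N\subset\R^d\times\R$ such that, for each $\Sig\in E$, we have $(v,Q_v(\Sig))\in N$ for almost every $v$.
\end{definition}

\begin{proposition}
\label{prop:thin}
Every Borel set $E\subset\SPD$ with $\HH^1(E)=0$ is thin. Moreover, $\bar G$ is concentrated on a thin set if and only if $Q_v\sharp\bar G$ is singular for almost every $v$.
\end{proposition}

Appendix~\ref{app:thin} contains the proof. We can now state the first main result.

\begin{theorem}
\label{thm:sep}
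Let $d\ge1$, $p\ge1$, and let $G_1,G_2\in\PP(\Theta)$ satisfy $\SM_p(G_1,G_2)=0$. Then $G_1$ and $G_2$ have the same restriction to $\R^d\times E$ for every thin set $E$. In particular, if $Q_v\sharp\bar G_1$ is singular for almost every $v$, then $G_1=G_2$.
\end{theorem}

\begin{corollary}
\label{cor:discrete}
SMix-W is a metric on the set of $G\in\PP_p(\Theta)$ for which $Q_v\sharp\bar G$ is singular for almost every $v$. This set contains every discrete measure in $\PP_p(\Theta)$, with finitely or infinitely many atoms. If $G$ belongs to it and $G_n\in\PP(\Theta)$ are arbitrary, then $\SM_p(G_n,G)\to0$ implies $G_n\to G$ weakly.
\end{corollary}

Both statements are proved in Appendix~\ref{app:sep}. For $d=1$ no assumption is needed, since $T_1$ is the identity. For $d\geq2$, zero length is the correct threshold.

\begin{proposition}
\label{prop:sharp}
Let $d\ge2$, and let the Borel set $E\subset\SPD$ meet some Lipschitz curve in a set of positive length. Then there are compactly supported $G_1,G_2\in\PP(\Theta)$, with covariances on one curve of finite length, such that $\SM_p(G_1,G_2)=0$ and the restrictions of $G_1$ and $G_2$ to $\R^d\times E$ differ.
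\end{proposition}

The construction is in Appendix~\ref{app:sharp}. Thus, for $d\ge2$ and a Borel subset $E$ of countably many Lipschitz curves, distance zero forces agreement on $\R^d\times E$ if and only if $\HH^1(E)=0$.

\subsection{Classification of Covariance Models}
\label{sec:models}

Write $\Sig\succeq\Sig'$ if $\Sig-\Sig'$ is positive semidefinite (the Loewner order). Two matrices are \emph{incomparable} if their difference is indefinite, that is, has eigenvalues of both signs.

\begin{definition}
For a Borel set $E\subset\SPD$, let $\Earc$ be the union of the images of all nonconstant Lipschitz paths $[0,1]\to E$. We call $E$ \emph{regular} if $E\setminus\Earc$ is contained in a thin set.
\end{definition}

Thin sets and convex Borel sets are regular. So is any countable union of $C^1$ submanifolds, because $E\setminus\Earc$ is then countable. This includes every semialgebraic set.

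\begin{theorem}
\label{thm:class}
Let $d\ge1$, $p\ge1$, and let $E\subset\SPD$ be regular. Then $\SM_p$ is a metric on $\PP_p(\R^d\times E)$ if and only if the following condition holds:
\begin{enumerate}
\item[(L)] for each $\Sig\in\Earc$, the members of $\Earc$ that are incomparable with $\Sig$ all lie on a single line through $\Sig$.
\end{enumerate}
If (L) fails for a Borel set $E$, regular or not, then $\PP(\R^d\times E)$ contains two mutually singular measures at distance zero. They can be chosen with the same compactly supported covariance marginal, and with all moments of $\mu$ finite.
\end{theorem}

\begin{corollary}
\label{cor:connected}
Let $E\subset\SPD$ be a Borel set in which any two points are joined by a Lipschitz path, such as a connected $C^1$ submanifold. Then $\SM_p$ is a metric on $\PP_p(\R^d\times E)$ if and only if $E$ is contained in a line or is totally ordered by $\succeq$.
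\end{corollary}

We prove these results in Appendices~\ref{app:class} and~\ref{app:connected}.

\section{Examples}
\label{sec:examples}

\subsection{Dirichlet process mixtures}

Draws from a Dirichlet process, and from the posterior in a Dirichlet process mixture, are almost surely discrete. By Theorem~\ref{thm:sep}, SMix-W separates such a draw from every other probability measure, without truncation.

The same is not true of the prior mean. Let $d\ge2$, and let $G_1$ be the normal inverse Wishart base measure used by \citet{NM}, so that $\Sig\sim\mathcal{IW}(\Psi,\nu)$ and $\mu\mid\Sig\sim\mathcal N(\mu_0,\Sig/\lambda)$. Let $G_2$ have the same conditional law of $\mu$, but $\Sig=\Psi/\xi$ with $\xi\sim\chi^2_{\nu-d+1}$. Under both measures $Q_v(\Sig)$ is distributed as $Q_v(\Psi)/\xi$, and $\langle v,\mu\rangle\mid\Sig\sim\mathcal N(\langle v,\mu_0\rangle,Q_v(\Sig)/\lambda)$. Hence these mutually singular measures are at distance zero. This is a version of the classical fact that the laws of its quadratic forms do not characterize a Wishart matrix \citep{Mitra}.

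\subsection{Structured covariances}

By Corollary~\ref{cor:connected}, SMix-W is a metric on all of $\PP_p(\R^d\times E)$, continuous mixing measures included, in each of these cases:
\begin{itemize}
\item proportional covariances $\{s\Psi:s>0\}$;
\item equicorrelation matrices with unit diagonal, which are collinear;
\item the totally ordered curve $\{\mathrm{diag}(s,s^2,\ldots,s^d):s>0\}$.
\end{itemize}
It is not a metric for any model containing a two-dimensional $C^1$ surface, since the trace is injective on a totally ordered set. Diagonal covariances with $d\ge2$ are an example. It can also fail with a single parameter. For $d\ge3$, the autoregressive correlation matrices $(\rho^{|i-j|})_{i,j}$, $|\rho|<1$, are not collinear, and they are pairwise incomparable because their traces agree.

Disconnected models can combine the two alternatives. The union of the equicorrelation matrices and $\{sI:s\ge d\}$ satisfies (L), although for $d\geq2$ it is neither collinear nor totally ordered.

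\section{Conclusion}

The metric property of SMix-W does not depend on having finitely many components. It is governed by the geometry of the covariances. A mixing measure with singular variance slices is separated from all others, and a regular model admits SMix-W as a metric exactly when (L) holds.

Our results are qualitative and give no rates. The sufficiency of (L) is proved only for regular sets. Its necessity uses means with unbounded support, and we do not classify models in which the means are bounded.

\appendix
\section{Appendices}

\subsection{Proof of Proposition~\ref{prop:zero}}
\label{app:zero}

Assume (a). For almost every unit $v$, the two planar laws of $(\langle v,\mu\rangle,\log\sqrt{Q_v(\Sig)})$ have the same projection on almost every $w$. Their characteristic functions then agree on a dense set, so the laws are equal. Thus $T_v\sharp G_1=T_v\sharp G_2$ for almost every unit $v$. Weak continuity in $v$ and scaling give (b).

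Clearly (b) implies (a) and (c). Assume (c), and apply it to the vector $av$, $a\ne0$, and the function $f(t)=e^{ibt/a^2}$. The characteristic functions of $T_v\sharp G_1$ and $T_v\sharp G_2$ agree at $(a,b)$, and continuity gives (b).

Under (b), the measures $\mathcal N(0,I)\otimes G_j$, $j=1,2$, have the same image under $(v,\theta)\mapsto(v,T_v(\theta))$. Draw $(V,T)$ from this image, and then draw each $\theta_j$ from its conditional law given $(V,T)$ under $\mathcal N(0,I)\otimes G_j$. This is the required coupling. \qed

\subsection{Proof of Lemma~\ref{lem:collision}}
\label{app:collision}

We repeatedly use that the hypotheses are preserved under conditioning on an event of positive probability.

\paragraph{Reduction to one variable.}
Let $d\ge2$. Almost surely, the polynomial $z\mapsto(X-Y)(V+z)$ has a nonzero homogeneous part, which vanishes only on a null subset of the sphere. By Fubini's theorem there is a fixed unit vector $e$ such that $u\mapsto(X-Y)(V+ue)$ is almost surely a nonzero polynomial. Write $V=Z+Ue$ with $Z\perp e$. Then $Z$ has a density on $e^\perp$. For $\Law(Z)$-almost every $z$, the conditional laws of $(X,U)$ and $(Y,U)$ given $Z=z$ are absolutely continuous with respect to $\alpha\otimes\Leb$ and $\beta\otimes\Leb$. Given $Z=z$, the polynomials $X(z+\cdot\,e)$ and $Y(z+\cdot\,e)$ and the variable $U$ therefore satisfy the hypotheses in dimension one. If the lemma holds there, then $(U,X(V))$ has a conditional density given $Z$, and so $(V,X(V))$ has a density.

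\paragraph{Normalization.}
Now let $d=1$, write $U$ for $V$, and identify $a+bt+ct^2$ with $(a,b,c)\in\R^3$. Suppose the conclusion fails. After conditioning, $(U,X(U))$ lies almost surely in a fixed null set. It suffices to show that it has a density after some further conditioning.

Let $k_X,k_Y$ be the densities of $(X,U)$ and $(Y,U)$ in the hypothesis. For large $R$, condition on the event that $|U|$, $\|Y\|$, $k_X(X,U)$ and $k_Y(Y,U)$ are at most $R$. Multiplying $\alpha$ and $\beta$ by a constant, we obtain
\begin{equation}
\label{eq:dom}
\Law(X,U)\le\alpha\otimes\Leb,\qquad\Law(Y,U)\le\beta\otimes\Leb.
\end{equation}
We keep \eqref{eq:dom} after each later conditioning by rescaling $\alpha$ and $\beta$ again.

\paragraph{Transversal collisions.}
Suppose $\Prob(X'(U)\ne Y'(U))>0$. Here we use the usual $L^2$ argument for projections \citep[Chapter 9]{Mattila}. The open set $\{(x,y,u):x'(u)\ne y'(u)\}$ is a countable union of open products $A\times B\times J$, with $J$ an interval, on each of which $|x'(u)-y'(u)|\ge c$ for some $c>0$. Condition on one such product of positive probability.

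Let $\xi$ be independent and uniform on $[-1,1]$, and let $h>0$. By \eqref{eq:dom}, the vector $(U,X(U)+h\xi)=(U,Y(U)+h\xi)$ has a density $m_h(u,t)$ bounded by each of
\[
\frac{1_J(u)}{2h}\,\alpha\{x\in A:|x(u)-t|\le h\},\qquad
\frac{1_J(u)}{2h}\,\beta\{y\in B:|y(u)-t|\le h\}.
\]
Multiplying the two bounds and integrating gives
\[
\int m_h^2\le\frac1{2h}\int_A\int_B\Leb\{u\in J:|x(u)-y(u)|\le2h\}\,\mathrm d\beta(y)\,\mathrm d\alpha(x)\le\frac{2\alpha(A)\beta(B)}{c}.
\]
Letting $h\to0$ shows that $(U,X(U))$ has a density in $L^2$, a contradiction.

\paragraph{Tangential collisions.}
In the remaining case, $Y=X+Ks_U$ almost surely, where $s_u(t)=(t-u)^2$ and $K\ne0$. Enlarge $R$ and condition on $K\in\Lambda:=\{\kappa:1/R\le|\kappa|\le R\}$. Below, constants depend only on $R$, $\alpha$ and $\beta$. The number $-2u$ is the ratio of the linear and quadratic coefficients of $\kappa s_u$, so
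\begin{equation}
\label{eq:root}
|u-\tilde u|\le C\|\kappa s_u-\tilde\kappa s_{\tilde u}\|\qquad\text{for }\kappa,\tilde\kappa\in\Lambda,\ \ u,\tilde u\in[-R,R].
\end{equation}
Let $B\subset\R^3$ be compact. For fixed $x$, the $u\in[-R,R]$ with $x+\kappa s_u\in B$ for some $\kappa\in\Lambda$ form a set of diameter at most $C\diam B$. Hence \eqref{eq:dom} gives
\begin{equation}
\label{eq:frostY}
\Prob(Y\in B)\le C\diam B.
\end{equation}

We claim that, if $F$ is a union of $n\le\delta^{-5/4}$ closed balls of radius $\delta\le1$, then
\begin{equation}
\label{eq:claim}
\Prob(X\in F)\le C\delta^{1/144}.
\end{equation}
For compact $B$, put
\[
D_B(y)=\{u\in[-R,R]:y-\kappa s_u\in B\text{ for some }\kappa\in\Lambda\}.
\]
Let $l\le1$ be the density of $(Y,U)$ with respect to $\beta\otimes\Leb$. Then $b(y)=\int l(y,u)\,\mathrm du$ is the density of $Y$ with respect to $\beta$, and
\[
a(y):=\int_{D_F(y)}l(y,u)\,\mathrm du\le\min\{b(y),\Leb(D_F(y))\}.
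\]
Since $X\in F$ implies $U\in D_F(Y)$, H\"older's inequality yields
\begin{equation}
\label{eq:holder}
\Prob(X\in F)^4\le\Big(\int a\,\mathrm d\beta\Big)^4\le C\int a^4\,\mathrm d\beta\le C\,\EE\big[\Leb(D_F(Y))^3\big].
\end{equation}

Fix $\eta\in(0,1]$, and call $(u_1,u_2,u_3)\in[-R,R]^3$ \emph{separated} if its entries are pairwise at least $\eta$ apart. The other triples have volume at most $C\eta$. For each ordered triple $\mathbf B=(B_1,B_2,B_3)$ of the balls forming $F$, the set $\prod_iD_{B_i}(y)$ has volume at most $C\delta^3$ by \eqref{eq:root}. Let $\mathcal Y_{\mathbf B}$ be the compact set of $y$ with $\|y\|\le R$ for which this product contains a separated triple. Then
\begin{equation}
\label{eq:triples}
\EE\big[\Leb(D_F(Y))^3\big]\le C\eta+C\delta^3\sum_{\mathbf B}\Prob(Y\in\mathcal Y_{\mathbf B}).
\end{equation}

The next step is a parabolic form of Marstrand's three-circle lemma. Take $y,\tilde y\in\mathcal Y_{\mathbf B}$, with corresponding parameters $(\kappa_i,u_i)$ and $(\tilde\kappa_i,\tilde u_i)$, and put $g=\tilde y-y$. Then
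\[
\|g+\kappa_is_{u_i}-\tilde\kappa_is_{\tilde u_i}\|\le2\delta,\qquad i=1,2,3.
\]
The discriminant $\Delta(a+bt+ct^2)=b^2-4ac$ is Lipschitz on bounded sets, vanishes at $\tilde\kappa_is_{\tilde u_i}$, and satisfies
\[
\Delta(g+\kappa s_u)=\Delta(g)-4\kappa g(u).
\]
Therefore $|g(u_i)|\le C(\delta+\|g\|^2)$ for each $i$. Lagrange interpolation at the separated points $u_i$ gives
\[
\|g\|\le C_0\eta^{-2}(\delta+\|g\|^2).
\]
In particular, $\|g\|\le\eta^2/(2C_0)$ implies $\|g\|\le2C_0\delta\eta^{-2}$. Cover $\{\|y\|\le R\}$ by at most $C\eta^{-6}$ closed cubes of diameter at most $\eta^2/(2C_0)$. Each meets $\mathcal Y_{\mathbf B}$ in a set of diameter at most $2C_0\delta\eta^{-2}$, so \eqref{eq:frostY} gives $\Prob(Y\in\mathcal Y_{\mathbf B})\le C\delta\eta^{-8}$. By \eqref{eq:holder} and \eqref{eq:triples},
\[
\Prob(X\in F)^4\le C(\eta+n^3\delta^4\eta^{-8})\le C(\eta+\delta^{1/4}\eta^{-8}).
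\]
The choice $\eta=\delta^{1/36}$ proves \eqref{eq:claim}.

Let $F_j$ be the union of the dyadic cubes of side $2^{-j}$ to which $\Law(X)$ gives mass greater than $2^{-5j/4}$. There are at most $2^{5j/4}$ such cubes, and each lies in a ball of radius $2^{-j}$. Thus $\sum_j\Prob(X\in F_j)<\infty$ by \eqref{eq:claim}. For large $j_0$ we may therefore condition on $X\notin\bigcup_{j\ge j_0}F_j$. After this conditioning, $\Prob(X\in B(x,r))\le C'r^{5/4}$ for some $C'$ and all $x,r$.

Apply Harris's theorem with $\gamma(u)=(1,u,u^2)/\|(1,u,u^2)\|$, for which $\det(\gamma,\gamma',\gamma'')=2\|(1,u,u^2)\|^{-3}$. It shows that $X(u)$ has a density for almost every fixed $u$. By \eqref{eq:dom}, $U$ has a conditional density given $X$, so $\Law(X,U)\ll\Law(X)\otimes\Leb$. It follows that $(U,X(U))$ has a density, again a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:thin}}
\label{app:thin}

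Suppose $\HH^1(E)=0$. For each $k$, cover $E$ by open balls whose diameters sum to at most $1/k$, and let $O_k$ be their union. The set $N_k=\{(v,Q_v(\Sig)):v\ne0,\ \Sig\in O_k\}$ is open, because $Q_v(\Sig+sI)=Q_v(\Sig)+s\|v\|^2$. Its section at $v$ has measure at most $\|v\|^2/k$. Hence $N=\bigcap_kN_k$ shows that $E$ is thin.

For the second assertion, consider the Borel set
\[
N=\big\{(v,t):2^n\,(Q_v\sharp\bar G)([t-2^{-n},t+2^{-n}])\to\infty\big\}.
\]
By the differentiation theorem for measures, its section at each $v$ is null and carries the singular part of $Q_v\sharp\bar G$. If $Q_v\sharp\bar G$ is singular for almost every $v$, Fubini's theorem shows that the thin set $\{\Sig:(v,Q_v(\Sig))\in N\text{ for almost every }v\}$ has full $\bar G$-measure. Conversely, let $\bar G$ be concentrated on a thin set with associated null set $N$. By Fubini's theorem, for almost every $v$ the section of $N$ at $v$ is null and carries $Q_v\sharp\bar G$. \qed

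\subsection{Proofs of Theorem~\ref{thm:sep} and Corollary~\ref{cor:discrete}}
\label{app:sep}

\paragraph{Recovering the covariances.}
Take $V$ and $\theta_j=(\mu_j,\Sig_j)$ from Proposition~\ref{prop:zero}, and set $X(v)=Q_v(\Sig_1)$ and $Y(v)=Q_v(\Sig_2)$. Let $E$ be thin, with null set $N$. The event $\{\Sig_1\ne\Sig_2,\ (V,X(V))\in N\}$ has probability zero, since otherwise conditioning on it would contradict Lemma~\ref{lem:collision}. Also, $V$ is independent of each $\Sig_j$ and $X(V)=Y(V)$. So $(V,X(V))\in N$ almost surely on each event $\{\Sig_j\in E\}$. We conclude that
\begin{equation}
\label{eq:equal}
\Sig_1=\Sig_2\quad\text{almost surely on }\{\Sig_1\in E\}\cup\{\Sig_2\in E\}.
\end{equation}

\paragraph{Recovering the means.}
Let $B\subset E$ be Borel. By \eqref{eq:equal} and $\langle V,\mu_1\rangle=\langle V,\mu_2\rangle$,
\[
1_B(\Sig_1)e^{i\langle V,\mu_1\rangle}=1_B(\Sig_2)e^{i\langle V,\mu_2\rangle}\quad\text{almost surely}.
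\]
Take conditional expectations given $V$. The finite measures $G_1(\cdot\times B)$ and $G_2(\cdot\times B)$ on $\R^d$ then have the same Fourier transform almost everywhere, so they are equal. Thus $G_1$ and $G_2$ agree on $\R^d\times E$. If $Q_v\sharp\bar G_1$ is singular for almost every $v$, Proposition~\ref{prop:thin} lets us choose $E$ with $G_1(\R^d\times E)=1$, and then $G_1=G_2$. This proves Theorem~\ref{thm:sep}.

Positive definiteness played no role once condition (b) of Proposition~\ref{prop:zero} was known. The conclusion therefore holds for every $G_2\in\PP(\R^d\times S_d)$ satisfying (b).

\paragraph{Proof of the corollary.}
Metricity follows from the theorem. Countable sets have zero length, so discrete measures are covered by Proposition~\ref{prop:thin}.

Suppose $\SM_p(G_n,G)\to0$. Any subsequence has a further subsequence along which $P_{v,w}\sharp G_n\to P_{v,w}\sharp G$ weakly for almost every $(v,w)$. For almost every $v$, the planar laws of $(\langle v,\mu\rangle,\log\sqrt{Q_v(\Sig)})$ are then tight, as two linearly independent values of $w$ show. Characteristic functions identify their limit, so $T_v\sharp G_n\to T_v\sharp G$ weakly. Finitely many such $v$ make the linear map $\theta\mapsto(T_v(\theta))_v$ injective. Hence the subsequence is tight in $\R^d\times S_d$. Each limit point $G'$ satisfies $T_v\sharp G'=T_v\sharp G$ for almost every unit $v$, and thus for every $v$. By the preceding paragraph, $G'=G$. So $G_n\to G$ weakly in $\R^d\times S_d$, and therefore in its open subset $\Theta$. \qed

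\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

A Lipschitz curve is covered, up to zero length, by countably many $C^1$ curves \citep[Theorem 15.21]{Mattila}. So some compact embedded $C^1$ arc $A\subset\SPD$ satisfies $\HH^1(A\cap E)>0$. Only countably many lines through an endpoint of $A$ meet $A$ in positive length. Choose a point of $\SPD$ off these lines and join it to both endpoints by segments. We obtain a closed Lipschitz path $\Gamma:[0,1]\to\SPD$, which we parametrize with constant speed.

Fix a nonzero real $g\in C_c^\infty(\R^d)$ and write $\hat g(v)=\int e^{i\langle v,\mu\rangle}g(\mu)\,\mathrm d\mu$. Let $\tau$ be the image of the signed measure $\tr(\dot\Gamma(s)\nabla^2g(\mu))\,\mathrm d\mu\,\mathrm ds$ under $(\mu,s)\mapsto(\mu,\Gamma(s))$. For bounded continuous $f$,
\[
\int e^{i\langle v,\mu\rangle}f(Q_v(\Sig))\,\mathrm d\tau=-\hat g(v)\int_0^1f(Q_v(\Gamma(s)))\,\frac{\mathrm d}{\mathrm ds}Q_v(\Gamma(s))\,\mathrm ds=0,
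\]
because the path is closed. In particular $\tau(\Theta)=0$.

When $\dot\Gamma(s)\ne0$, the function $\tr(\dot\Gamma(s)\nabla^2g)$ is not identically zero, since its Fourier transform is $-Q_v(\dot\Gamma(s))\hat g(v)$. The arc $A$ is traversed once, and the two segments meet it in zero length. Thus $|\tau|(\R^d\times(A\cap E))>0$. Let $G_1,G_2$ be the normalized positive and negative parts of $\tau$. They differ on $\R^d\times E$, and they are at distance zero by Proposition~\ref{prop:zero}(c). \qed

\subsection{Proof of Theorem~\ref{thm:class}}
\label{app:class}

\paragraph{Sufficiency.}
Assume (L). We first show that, for each fixed $\Sig\in\Earc$, almost every $v$ satisfies
\begin{equation}
\label{eq:visible}
Q_v(\Sig'-\Sig)\ne0\quad\text{for all }\Sig'\in\Earc\setminus\{\Sig\}.
\end{equation}
Recall that a nonzero quadratic form vanishes only on a null set. For $\Sig'$ incomparable with $\Sig$, the differences $\Sig'-\Sig$ are nonzero multiples of one matrix, so together they exclude a null set of $v$.

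Next consider $\mathcal A=\{\Sig'\in\Earc:\Sig'\succeq\Sig,\ \Sig'\ne\Sig\}$, and suppose it is nonempty. Choose $M_1,M_2,\ldots\in\mathcal A$ so that every $\Sig'\in\mathcal A$ has $\tr\Sig'\ge\tr M_n$ for some $n$. Let $\ell_n$ be a line through $M_n$ as in (L). The set $I_n=\{M\in\ell_n:M\succeq\Sig\}$ is a closed interval of $\ell_n$ containing $M_n$. For almost every $v$, we have $Q_v(M-\Sig)>0$ whenever $M$ is one of the $M_n$, or is an endpoint of some $I_n$ other than $\Sig$. Fix such a $v$, and let $\Sig'\in\mathcal A$ satisfy $\tr\Sig'\ge\tr M_n$. There are two cases.
\begin{itemize}
\item If $\Sig'$ is comparable with $M_n$, the trace inequality forces $\Sig'\succeq M_n$. Then $Q_v(\Sig'-\Sig)\ge Q_v(M_n-\Sig)>0$.
\item Otherwise $\Sig'\in I_n$. The affine function $M\mapsto Q_v(M-\Sig)$ is nonnegative on $I_n$ and positive at $M_n$, so it can vanish only at an endpoint. By the choice of $v$, it is positive at $\Sig'$.
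\end{itemize}
The matrices $\Sig'\preceq\Sig$ are treated in the same way, with the inequalities reversed. This proves \eqref{eq:visible}.

Now let $G_1,G_2\in\PP(\R^d\times E)$ be at distance zero, and take the coupling of Proposition~\ref{prop:zero}. Let $E_0\supset E\setminus\Earc$ be thin. By \eqref{eq:equal}, almost surely on $\{\Sig_1\ne\Sig_2\}$ both matrices lie in the Borel set $E\setminus E_0\subset\Earc$. Conditionally on $\Sig_1$, the vector $V$ is Gaussian and $Q_V(\Sig_2-\Sig_1)=0$. Hence \eqref{eq:visible} gives $\Sig_1=\Sig_2$ almost surely. The argument for the means in Appendix~\ref{app:sep} now applies to every Borel $B\subset E$, and yields $G_1=G_2$.

\paragraph{A fact about quadratic forms.}
If $A\in S_d$ is indefinite and $B\in S_d$ is not a multiple of $A$, then $Q_v(A)Q_v(B)<0$ on a nonempty open set of $v$. To see this, suppose the product is everywhere nonnegative, and take $x,y$ with $Q_x(A)>0>Q_y(A)$. The quadratic $t\mapsto Q_{x+ty}(A)$ changes sign at two distinct roots. The polynomial $t\mapsto Q_{x+ty}(B)$ must vanish at both, so it is a multiple of the first. Comparing constant and leading coefficients gives $Q_x(B)/Q_x(A)=Q_y(B)/Q_y(A)$. With $y$ fixed, this holds for an open set of $x$. Thus $B$ is a multiple of $A$, a contradiction.

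\paragraph{Necessity: two paths with overlapping projections.}
Suppose (L) fails. Then there are non-collinear $M_0,M_1,M_2\in\Earc$ such that $M_1-M_0$ and $M_2-M_0$ are indefinite. Stopping a nonconstant path shortly after it leaves $M_j$, we obtain pairwise disjoint Lipschitz paths $\Gamma_j:[0,1]\to E$ from $M_j$ to points $M_j'\ne M_j$.

The point $M_0'$ cannot lie on both of the lines $M_0M_1$ and $M_0M_2$. Say it is not on the first. Then $M_1-M_0'$ is not a multiple of $M_1-M_0$. By the preceding fact, $Q_v(M_1)$ lies strictly between $Q_v(M_0)$ and $Q_v(M_0')$ for a nonempty open set of $v$. Choose $v_0$ in this set with $Q_{v_0}(M_1')\ne Q_{v_0}(M_1)$. The open intervals with endpoints $Q_{v_0}(M_j)$ and $Q_{v_0}(M_j')$, $j=0,1$, then intersect. After reversing paths if necessary, there are a nonempty open interval $J$ and an open ball $O\ni v_0$, with $0\notin O$, such that
\begin{equation}
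\label{eq:overlap}
J\subset\big(Q_v(\Gamma_j(0)),\,Q_v(\Gamma_j(1))\big)\qquad\text{for }v\in O\cup(-O),\ \ j=0,1.
\end{equation}

\paragraph{Necessity: the two measures.}
As in classical counterexamples to the Cram\'er--Wold theorem with restricted directions, we prescribe a Fourier transform. Choose an even real $\chi\in C_c^\infty(O\cup(-O))$ with $\chi(v_0)=1$, and a nonzero real $\psi\in C_c^\infty(J)$. For $j=0,1$ and almost every $s$, put
\[
\varphi_j(v,s)=\chi(v)\,\psi\big(Q_v(\Gamma_j(s))\big)\,Q_v\big(\dot\Gamma_j(s)\big).
\]
As a function of $v$, this is real, even, smooth and supported in a fixed compact set. Each of its derivatives is bounded uniformly in $s$. Hence
\[
\varphi_j(v,s)=\int e^{i\langle v,\mu\rangle}g_j(\mu,s)\,\mathrm d\mu
\]
for a real, jointly measurable $g_j$ with $|g_j(\mu,s)|\le C_k(1+\|\mu\|)^{-k}$ for every $k$. Let $\tau_j$ be the image of $g_j(\mu,s)\,\mathrm d\mu\,\mathrm ds$ under $(\mu,s)\mapsto(\mu,\Gamma_j(s))$. For every $v$ and every bounded continuous $f$, the chain rule and \eqref{eq:overlap} give
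\[
\int e^{i\langle v,\mu\rangle}f(Q_v(\Sig))\,\mathrm d\tau_j
=\chi(v)\int_{Q_v(\Gamma_j(0))}^{Q_v(\Gamma_j(1))}f(t)\psi(t)\,\mathrm dt
=\chi(v)\int_Jf(t)\psi(t)\,\mathrm dt.
\]
The right side does not depend on $j$, and it is nonzero for $v=v_0$ and $f=\psi$. So $\tau_0$ and $\tau_1$ are nonzero. Their supports are disjoint, and therefore $\tau=\tau_0-\tau_1\ne0$. Since $\varphi_j(0,s)=0$, the covariance marginal of $\tau$ vanishes.

Let $G_1,G_2$ be the normalized positive and negative parts of $\tau$. They are mutually singular, they have the same covariance marginal on the compact set $\Gamma_0([0,1])\cup\Gamma_1([0,1])\subset E$, and all moments of $\mu$ are finite. By Proposition~\ref{prop:zero}(c), $\SM_p(G_1,G_2)=0$. \qed

\subsection{Proof of Corollary~\ref{cor:connected}}
\label{app:connected}

A single point is covered by Theorem~\ref{thm:sep}. Otherwise $E=\Earc$, so $E$ is regular and Theorem~\ref{thm:class} applies. A collinear or totally ordered set clearly satisfies (L).

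Conversely, assume (L), and suppose $M_0,M_1\in E$ are incomparable. Let $\ell$ be the line through them. Any two distinct points of $\ell$ are incomparable, so each $\Sig\in E\cap\ell$ is incomparable with $M_j$ for some $j\in\{0,1\}$. Indefiniteness is an open condition, so the same holds for all points of $E$ near $\Sig$. By (L) at $M_j$, these points lie on $\ell$. Thus $E\cap\ell$ is nonempty, open and closed in the connected set $E$, and $E\subset\ell$. \qed

\end{document}
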